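# How Many Wrong Seeds Can Two-Mark Percolation Matching Tolerate?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Percolation graph matching aligns two networks by growing a matching from a set of seed pairs. Kazemi, Hassani and Grossglauser showed that their NoisySeeds algorithm tolerates $O(n)$ random wrong seeds on correlated Erdős–Rényi graphs with $n^{-1}\ll p\le n^{-5/6-\epsilon}$, once the number of correct seeds exceeds a threshold $a_c=\Theta(1/(np^2))$.

We locate the limits of this robustness when a match requires two marks from non-conflicting pairs, the sampling probabilities are constant, and the seeds are well spread and independent of the edges. For all $n^{-1}\ll p\ll n^{-1/2}$, almost all common nodes are matched correctly from $a$ correct and $w$ wrong seeds if
$$a\ge(1+\epsilon)\max\{a_c,\;wnp^2\}\qquad\text{and}\qquad w\ll n^{-1/2}p^{-2}.$$
There are only $o(n)$ errors. For partially overlapping graphs with $p=\Omega(n^{-3/4})$, we stop the algorithm early to obtain this error bound.

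None of the three seed conditions can be relaxed in general. In particular, for node-disjoint seeds with $a>(1+\epsilon)a_c$ and $w\ll n^{-1/2}p^{-2}$, the fraction of common nodes matched correctly drops from $1-o(1)$ to $o(1)$ as $wnp^2$ crosses $a$.

## 1. INTRODUCTION

Two networks often describe overlapping sets of people under different labels. Graph matching asks us to recover the correspondence from the edges alone. Percolation graph matching (PGM) does so greedily. It starts from a list of *seed* pairs, lets each pair give a mark to its neighbouring pairs, and matches any pair that collects enough marks. Newly matched pairs then give marks in turn.

In practice seeds are guesses, and many of them are wrong. Kazemi, Hassani and Grossglauser [10] proved that a PGM algorithm, NoisySeeds, survives $O(n)$ random wrong seeds when the edge probability $p$ is at most $n^{-5/6-\epsilon}$. Their argument shows that the total number of errors is much smaller than the number of correct seeds. It gives no information once errors outnumber the correct seeds, or once they can sustain a cascade of their own.

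We show that the algorithm can succeed in both situations. Correct pairs and wrong pairs form two bootstrap percolation processes. Each explodes if it starts above its own threshold, and whichever explodes first takes almost all the common nodes. After rescaling, the two processes obey the same equation, in which one correct seed is worth $1/(np^2)$ wrong seeds.

**Our Contributions:** We treat the two-mark rule of Section 3.2, with constant sampling probabilities and well-spread seeds that are independent of the edges.

- We raise the tolerated number of wrong seeds from $O(n)$ to $o(n^{-1/2}p^{-2})$ for all $n^{-1}\ll p\ll n^{-3/4}$, with no additional correct seeds. In the range of [10] this limit is at least $n^{7/6}$, and for subpolynomial degrees it is $n^{3/2-o(1)}$.
- We extend the guarantee to all $p\ll n^{-1/2}$, with an early stop if the vertex sets overlap only partially. For $p\gg n^{-3/4}$, $\Theta(a_c)$ correct seeds overcome $\Theta(a_c^2)$ wrong ones, and $a_c$ may diverge arbitrarily slowly.
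- We prove converses for this algorithm, including an all-or-nothing transition with an exact constant for node-disjoint seeds.

Section 2 discusses earlier work, and Section 3 defines the algorithm and the model. Section 4 proves the guarantee, Section 5 proves the converses, and Section 6 concludes.

## 2. RELATED WORK

Narayanan and Shmatikov [16] used seeded propagation for de-anonymization. Yartseva and Grossglauser [17] analysed it for correct seeds through bootstrap percolation [9], from which the threshold $a_c$ comes. The closest work is [10], whose algorithm and model we study.

Wrong seeds were later considered by Lubars and Srikant [11] and by Yu, Xu and Lin [18]. There the vertex sets coincide, the seeds form a permutation, and the degrees are at least logarithmic. The algorithms of [18] recover every node, and their guarantees need $\Omega(a_c\log n+\sqrt{n\log n})$ correct seeds. That paper notes that [10] leaves NoisySeeds without a guarantee for $p\ge n^{-5/6}$. Our guarantee is for almost all nodes. It has no logarithmic factor and allows polynomially more than $n$ wrong seeds in sparse graphs. When there are fewer wrong seeds, it also applies with far fewer than $\sqrt n$ correct ones. On the other hand, [18] handles $n$ wrong seeds for $p\gg n^{-3/4}$, which lies outside our range.

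Other methods address different settings. With correct seeds only, large neighbourhoods reduce the number of seeds much further [15], and [5] treats the almost fully seeded case. Seedless polynomial-time algorithms exist above Otter's threshold [12, 13] and, for equal vertex sets, at polynomial degree [4]. Our converses concern NoisySeeds, not these methods.

Garetto, Leonardi and Torrisi [6] study two competing bootstrap processes on one $G(n,p)$ graph. Here the wrong process lives on the product of two correlated graphs, whose edges are strongly dependent. To control this dependence we use Harris's inequality [7] and the argument of Boppana and Spencer [2]. Comparing explosion times is a standard idea for urns with feedback, going back to Rubin [3]; see also [14].

## 3. ALGORITHM AND MODEL

### 3.1 Notation

The graphs are $G_1(V_1,E_1)$ and $G_2(V_2,E_2)$, and $V_0=V_1\cap V_2$. A pair $[i,j]\in V_1\times V_2$ has *left* node $i$ and *right* node $j$. It is *correct* if $i=j$ and *wrong* otherwise. It *neighbours* $[u,v]$ if $iu\in E_1$ and $jv\in E_2$. Two pairs *conflict* if they have the same left node or the same right node. A pair is *free* if it conflicts with no pair of the current matching $\mathcal M$. The seed set $\mathcal A_0$ contains $a$ correct and $w$ wrong pairs.

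### 3.2 NoisySeeds Algorithm

**Algorithm 1: NoisySeeds with two marks**

1. Set $\mathcal M=\emptyset$, and use the seeds one at a time.
2. While $\mathcal M$ contains an unused pair, draw one uniformly at random and use it.

To *use* a pair $Q$, give a mark to all its neighbouring pairs and scan them. Add a scanned pair to $\mathcal M$ if it is free and has marks from two non-conflicting pairs.

The order of the seeds and the scanning order are arbitrary, but are fixed independently of the edges. Each use is a *step*, and the steps in line 2 are *draws*. Unused pairs of $\mathcal M$ are *waiting*. The final matching is $\mathcal M^*$.

The word "non-conflicting" is our only change to the pseudocode of [10] with threshold two. The analysis in [10] also needs a convention for conflicts: it subtracts the marks of pairs that conflict with a match.

### 3.3 The Random Graph Model

We use the model $G(n,p;t,s)$ of [10], with constants $t,s\in(0,1]$. Let $G\sim G(n,p)$. Each of $G_1,G_2$ independently keeps every node with probability $t$, and every edge of $G$ between kept nodes with probability $s$. We condition on vertex sets with $|V_1|,|V_2|\sim nt$ and $|V_0|\sim nt^2$.

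Throughout, $n^{-1}\ll p\ll n^{-1/2}$, and
$$d=np,\qquad \gamma=\frac1{np^2},\qquad a_c=\frac{\gamma}{2t^2s^4},\qquad \tau_*=\gamma\sqrt n,\qquad b=\frac w\gamma .$$
Thus $d,\gamma\to\infty$, $dp=1/\gamma$ and $\tau_*p=\sqrt\gamma$.

The seed set is fixed independently of the edges. It is *spread* if:

- **(S1)** every node lies in $O(w/n+\gamma^{1/10})$ seeds;
- **(S2)** along any subsequence with $p=\Omega(n^{-3/4})$, only $o(a)$ correct seeds and $o(w)$ wrong seeds share a node with another seed that is wrong.

Uniformly random seeds with $w\ll\tau_*$ are spread with high probability (w.h.p.). For (S1), each node lies in $O(w/n+\log n)$ seeds. If $\gamma<n^{1/5}$, then $w\le n^{0.7}$ and each node lies in $O(1)$ seeds. In the situation of (S2) we have $w=o(n)$, and Markov's inequality applies.

## 4. PERFORMANCE WITH MANY WRONG SEEDS

Let $\Lambda$ and $\Psi$ denote the numbers of correct and wrong pairs in the matching.

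**THEOREM 1 (ROBUSTNESS).** *Fix $\epsilon>0$ and let $n^{-1}\ll p\ll n^{-1/2}$. Suppose that $\mathcal A_0$ is spread and*
$$a\ge(1+\epsilon)\max\{a_c,\;w/\gamma\},\qquad w\ll\tau_* .$$
*Stop Algorithm 1 after at most $\tau_1$ steps, where $w+\gamma^{1/4}/p\ll\tau_1\ll\tau_*$. Then w.h.p.*
$$\Lambda=nt^2\pm o(n),\qquad \Psi=o(n).$$
*Without the stop, the first conclusion still holds. So does the second if $t=1$ or $p\ll n^{-3/4}$.*

For $p\ll n^{-3/4}$ we have $w/\gamma\ll\sqrt n\ll a_c$. The conditions then reduce to $a\ge(1+\epsilon)a_c$ and $w\ll n^{3/2}/d^2$, which include the whole two-mark parameter range of [10, Theorem 1]. At the other extreme, take $p=(n\log\log n)^{-1/2}$. Then $O(\log\log n)$ correct seeds suffice among $\Theta((\log\log n)^2)$ wrong ones.

### 4.1 Sketch of the Proof

Define
$$F(x)=\frac{x^2}{4a_c}=\frac{nt^2(ps^2x)^2}{2},\qquad \tilde F(y)=\frac{F(y)}{\gamma}=\frac{(nt)^2(p^2s^2y)^2}{2}.$$
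If marks were independent, $x$ used correct pairs would produce about $F(x)$ correct matches, and $y$ used wrong pairs would produce about $\tilde F(y)$ wrong matches. The numbers of waiting pairs would be $a+F(x)-x$ and $w+\tilde F(y)-y$. Since $\tilde F(y)=\gamma F(y/\gamma)$, the quantity $y/\gamma$ would behave like $x$, started from $b$ instead of $a$.

Lemmas 1 and 2 provide tools for the dependence between marks. Lemma 3 bounds the errors up to a constant factor. Lemmas 4 and 5 give lower and upper bounds with the right constants, and Lemma 6 decides the race.

### 4.2 Exposing the Edges

In the rest of Section 4 the seeds are spread and $w\ll\tau_*$. Let $\Delta=O(w/n+\gamma^{1/10})$ bound the number of pairs of $\mathcal A_0\cup\mathcal M$ containing any one node. Note that $w/n=o(\sqrt\gamma/d)$, so $\Delta^2\ll\gamma$. Passing to subsequences, we are in one of two regimes.

- *Sparse:* $p\ll n^{-3/4}$. Then $n\ll\tau_*$, $d^2\ll\gamma$ and $\Delta^2d\ll\gamma$.
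- *Dense:* $p=\Omega(n^{-3/4})$. Then $w\ll n$, $\gamma=O(\sqrt n)$ and $\Delta=O(\gamma^{1/10})$.

At the end of a step, $\tau$ is the number of used pairs, $\bar x$ is the number of used correct pairs, and $m=\Lambda+\Psi$. Asymptotic bounds are uniform over the steps considered.

We need two properties of $G$. First, Chernoff's and Markov's inequalities give, w.h.p.,
$$\sum_{v:\deg v>2d}(\deg v)^3\le n/d^5=o(\gamma).\tag{1}$$
In the dense regime this says that all degrees are at most $2d$.

Second, fix $\kappa>0$ and put $\pi_\kappa=\mathbb P[\mathrm{Poisson}(\kappa s^2)\ge2]$. There are $e^{o(n)}$ sets $X\subseteq V_0$ of size $\lceil\kappa/p\rceil$. By Hoeffding's inequality and a union bound, w.h.p. for every such $X$ at least $(\pi_\kappa-o(1))nt^2$ nodes have two neighbours in $X$ in $G_1\cap G_2$. After a step, no free pair has two non-conflicting marks. Hence
$$\bar x\ge\kappa/p\quad\Longrightarrow\quad\Lambda+2\Psi\ge(\pi_\kappa-o(1))nt^2.\tag{2}$$

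Each potential edge carries three independent bits, which record its presence in $G$ and its retention in $G_1$ and in $G_2$. A *query* consists of a *target* $[i,j]$ and two non-conflicting used pairs $[u,v],[u',v']$, its *sources*, with $i\notin\{u,u'\}$ and $j\notin\{v,v'\}$. It *holds* if $iu,iu'\in E_1$ and $jv,jv'\in E_2$. This is the event that certain bits equal one.

We implement the use of $Q$ by going through the free targets in scanning order. For each target, we ask the queries that have $Q$ as a source until one succeeds. Every match thus has one successful query. The *history* $\mathcal H$ consists of the answers and draws so far. We use the following terms.

- An edge is *known* if it belongs to a successful query. A node is *clean* if it has no known edge.
- A node is *touched* if it lies in a used pair. A used pair is *fresh* if its nodes were untouched before its use.
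- The *weight* $\omega(e)$ is $1$ if $e$ is known and $p$ otherwise. The weight of a set of edges is the product over its distinct edges.

When an edge first becomes known, direct it from the source node to the target node. There are at most $4m$ known edges, all their tails are touched, and every in-degree is at most $4$.

**Lemma 1.** *Let $\mathbb P^*$ be the product measure with the bits of successful queries set to one.*

*(a) If $E$ is the event that given bits equal one, then $\mathbb P[E\mid\mathcal H]\le\mathbb P^*[E]$. In particular, a query holds with conditional probability at most its weight.*

*(b) Let $E$ be a query with no known edge. Let $\mathcal B$ be a family of queries that contains every failed query sharing an edge with $E$. Then*
$$\mathbb P[E\text{ holds and no }B\in\mathcal B\text{ holds}\mid\mathcal H]\ge\mathbb P[E]\Big(1-\sum_{B\in\mathcal B}\omega(B\setminus E)\Big).$$

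PROOF. Given $\mathcal H$, the law of the bits is $\mathbb P^*$ conditioned on a decreasing event. Harris's inequality [7] says that an increasing and a decreasing event are negatively correlated under a product measure. This gives (a).

For (b), let $\mathcal N$ be the event that no $B\in\mathcal B$ holds. Let $\mathcal D$ be the event that no failed query edge-disjoint from $E$ holds. The probability in question is at least
$$\mathbb P^*[E\cap\mathcal N\mid\mathcal D]=\mathbb P[E]\,\mathbb P^*[\mathcal N\mid E\cap\mathcal D].$$
By Harris's inequality, $\mathbb P^*[B\mid E\cap\mathcal D]\le\mathbb P^*[B\mid E]\le\omega(B\setminus E)$. A union bound finishes the proof. □

For a sequence of adapted trials, such as a class of queries or draws, the *hazard* is the sum of the conditional success probabilities so far.

**Lemma 2.** *Let $N$ count the successes and let $A$ be the hazard. For $0<\delta\le1$ and $h>0$, with probability at least $1-2e^{-\delta h/2}$ we have $|N-A|\le\delta A+h$ at all times.*

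PROOF. Apply the maximal inequality to the nonnegative supermartingales $(1+\delta)^Ne^{-\delta A}$ and $\exp((1-e^{-\delta})A-\delta N)$. □

Unless stated otherwise we take $\delta=\gamma^{-1/4}$ and $h=\sqrt\gamma$. Then w.h.p. $N=(1\pm o(1))A\pm\sqrt\gamma$ throughout.

### 4.3 Counting Matches

Let $R$ count the used correct seeds whose node lies in a wrong match, so that $R\le\min\{a,\bar x,|V_0|-\Lambda\}$. Let $R'$ count the wrong seeds whose two nodes have a common neighbour in $G$, so that $\mathbb E R'\le b$.

**Lemma 3.** *Fix a sequence $\bar\tau\ll\tau_*$. W.h.p., whenever $\tau\le\bar\tau$,*
$$\Psi\le8\tilde F(\tau)+2R+3R'+o(\Lambda+\gamma).$$

PROOF. Classify a wrong match $[i,j]$ by the state of its query when it was asked. It is *new* if the four edges were distinct and unknown. It is *closed* if all its edges other than $ij$ were known. Otherwise it is *mixed*.

*New matches.* Their hazard is at most $|V_1||V_2|\binom\tau2(ps)^4\le(1+o(1))\tilde F(\tau)$.

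*Mixed matches.* Choose $L\to\infty$ with $L^2\Delta^2\ll\gamma$, and put $\theta=\bar\tau p^2+2L\Delta p$. Then $n\theta^2=o(1)$. At most $8m/L$ nodes have more than $L$ known edges, and these nodes lie in $o(m)$ matches.

So consider queries whose target nodes had at most $L$ known edges when asked. Those edges are among the first $L$ to become known at each node. For a fixed target, the sources having an unknown edge therefore have total weight at most $\theta$. There are three cases.

1. *No unknown edge is repeated, and each source has an unknown edge.* Some target node is not clean, so the hazard is $O(mn\theta^2)=o(m)$.
2. *No unknown edge is repeated, and one source has both edges known.* Let $k_u$ be the number of known edges at $u$. By (1), the number of choices for that source and the target is at most
$$\sum_{[u,v]\text{ used}}k_uk_v\le\Delta\sum_uk_u^2=O(\Delta d(m+\gamma)).$$
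Since $\Delta d\theta\le n\theta^2$, the hazard is $o(m+\gamma)$.
3. *An unknown edge is repeated.* It must be $ij$, and some other edge is unknown. If $[j,i]$ is a source, the hazard is at most $\tau p\theta=o(1)$. Otherwise the sources are $[j,v]$ and $[u',i]$, and the other edges are $jv$ and $iu'$. At most $8m$ used pairs have their two nodes joined by a known edge. The hazard is thus at most $\tau^2p^3+16m\tau p^2=o(m+1)$.

Hence there are $o(m+\gamma)$ mixed matches.

*Closed matches.* The left node $i$ of a closed match was not clean, and a closed match changes no node from clean to non-clean. So $i$ got its first known edge in a new, mixed or correct match. Each query involves at most six nodes. In the case of a correct match, $i$ was not the target, since it was still available afterwards. It was therefore a clean source node, so that source was a seed, counted by $R$ or $R'$. Thus
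$$\#\text{closed}\le6(\#\text{new}+\#\text{mixed})+R+2R'.$$
Add the three counts and absorb the term $o(\Psi)$. □

In the sparse regime, call every correct pair *pure*. In the dense regime, call a correct pair *pure* if its node lies in no wrong seed. In that regime used pure pairs are fresh, and at most $2w$ correct pairs are impure. Let $x$ count the used pure pairs, and let $C$ count the pure matches that are not seeds.

**Lemma 4.** *Suppose $a=o(n)$. For each $\delta>0$ there is $\eta>0$ such that w.h.p. the following hold whenever $m\le\eta n$, $\bar x\le\eta/p$ and $\tau\le\tau_*$.*

*(a) If $x\ge a_c/2$, then $C\ge(1-\delta)F(x)$.*

*(b) In the dense regime, if $r\ge\gamma a_c/2$ fresh wrong pairs have been used, then there are at least $(1-\delta)\tilde F(r)$ wrong matches that are not seeds.*

PROOF. Let $\mathcal X$ be the family of used pure pairs in (a), and of fresh wrong pairs in (b). Its members are node-disjoint. Put $r=|\mathcal X|$, and write $\Phi$ for $F$ in (a) and for $\tilde F$ in (b).

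A target of the corresponding type is *eligible* if it is not a seed and its nodes are clean. In the dense regime we also require that its nodes lie in no seed, so that they are untouched. A fraction $1-O(\eta)$ of the targets is eligible.

Let $Y$ be the set of nodes of used pairs that meet a member of $\mathcal X$, so $|Y|\le4\Delta r$. In the dense regime, a *hub* is a node with more than $\sqrt\gamma$ known edges to $Y$. All but four of those edges point into $Y$. Hence there are $O(\Delta r/\sqrt\gamma)=o(r)$ hubs. In the sparse regime no node is called a hub.

*Step 1: events that force matches.* Consider the start of a step that uses $Q\in\mathcal X$. Take an earlier $Q'\in\mathcal X$ and an eligible target, and let $E$ be the resulting query. Let $\mathcal B(E)$ consist of all other queries that share an edge with $E$, except those having both $Q$ as a source and a hub as a target node. Say that $E$ is *isolated* if it holds and no member of $\mathcal B(E)$ holds.

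If $E$ is isolated, its target is no longer free after the step. The match responsible has source $Q$ and shares an edge with $E$. So its query is $E$, or it contains a hub. The isolated queries of a step are edge-disjoint, so a match containing a hub accounts for at most two of them. Therefore all but $o(r)$ isolated queries give distinct matches of the required type.

Put $\sigma(E)=\sum_{B\in\mathcal B(E)}\omega(B\setminus E)$. Let $\bar\sigma(Q,Q')$ be the average of $\min\{1,\sigma(E)\}$ over the eligible targets. We claim that
$$\sum_{\{Q,Q'\}\subseteq\mathcal X}\bar\sigma(Q,Q')\le O(\eta r^2)+o(r^2+r\gamma).\tag{3}$$

*Step 2: walks.* A *walk* consists of at most three edge moves and at most two link moves. An edge move follows any potential edge. A link move crosses a used pair, and has at most $\Delta$ choices. The weight of a walk is that of its edge set. The edge moves from a node of degree $D$ have total weight at most $d+D+2$.

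Call a walk *rough* if it visits a node of degree above $2d$. Build it outward from its node of largest degree. By (1), rough walks with $\ell$ links have total weight $o(\Delta^\ell\gamma)$, even if all edges of $G$ are known. So, outside a set of $o(\gamma)$ starting nodes, they have total weight at most $\Delta^\ell$ per starting node.

We discard the couples $\{Q,Q'\}$ that meet this exceptional set. In the sparse regime we also discard the $O(\Delta r)$ couples joined by a used pair. This costs $o(r\gamma)$ in (3). From a node of a remaining couple, the walks with $e$ edge moves and $\ell$ links have total weight $O(\Delta^\ell d^e)$. There are no rough walks in the dense regime.

*Step 3: proof of (3).* Let $U$ be the set of nodes of $Q$ and $Q'$. Each $B\in\mathcal B(E)$ falls into one of three cases.

**Case 1.** *Both target nodes of $B$ are target nodes of $E$.* One source $S_1$ meets $U$. Also, $B$ has an edge outside $E$. Otherwise freshness of $Q$ (dense regime), or the absence of a used pair joining $Q$ to $Q'$ (sparse regime), would force $B=E$.

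There are $O(\Delta^2)$ such queries whose second source meets $U$ or $S_1$, and each contributes at most $p$. Among the others, the choices of $S_1$ have total weight $O(1+\Delta p)$, and those of the second source have total weight at most $\bar xp+\tau p^2$. The case contributes $O(\eta)+o(1)$ to $\sigma(E)$.

**Case 2.** *Exactly one target node $i$ of $B$ is a target node of $E$, and no source of $B$ contains a target node of $E$.* Let $k$ be the other target node. Write the edges of $B$ as $iu_1,iu_2,kv_1,kv_2$, where $u_h$ and $v_h$ form a source and $iu_1\in E$. Then
$$\omega(B\setminus E)=\begin{cases}p\,\omega(v_1k)\,\omega(kv_2)&\text{if }iu_2\notin E\quad\text{(type I)},\\ \omega(v_1k)\,\omega(kv_2)&\text{if }iu_2\in E\quad\text{(type II)}.\end{cases}$$
Rough walks $u_1,v_1,k,v_2,u_2$ contribute $O(\Delta^2pr^2+\Delta^2r)$ to (3), which is negligible. We now exclude them.

For fixed $v_1,v_2$, the paths $v_1kv_2$ with an unknown edge have total weight at most $np^2+4dp=5/\gamma$. They contribute $O((\Delta\tau p+\Delta^2)/\gamma)=o(1)$ to $\sigma(E)$. It remains to count paths with both edges known.

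*Sparse regime.* Type I contributes $O(p\Delta^2d^2)=o(1)$ to $\sigma(E)$. For type II, every known path can be traversed from one of its ends so that some move goes from a head to a tail. That move has at most four choices. Both $u_1$ and $u_2$ belong to members of $\mathcal X$, so the total over all couples is $O(r\Delta^2d)=o(r\gamma)$.

*Dense regime.* Since $Q$ is fresh, it is the only source meeting $Q$, and each of its nodes has at most four known edges. Type I with $u_1\in Q$ therefore contributes $O(pd\Delta)=o(1)$ to $\sigma(E)$.

For type I with $u_1\in Q'$, we count known paths with $v_1\in Y$ and $v_2$ touched. Those directed $v_1\to k\to v_2$ number $O(\tau)$, counting from $v_2$. The others number $O(|Y|d)$, counting from $v_1$. Summed over $Q'$, their contribution is
$$O\big(p\Delta^2(\tau+\Delta rd)\big)=O(\Delta^2\sqrt\gamma+\Delta^3r/\gamma)=o(\gamma+r).$$

In type II, $Q$ is a source. So $k$ is one of at most eight known neighbours of $Q$, and it is not a hub. Summed over $Q'$, this contributes $O(\Delta\sqrt\gamma)=o(\gamma)$.

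**Case 3.** *A source of $B$ contains a target node of $E$.* This happens only in the sparse regime, where the target of $E$ is an unused pair $[i,i]$. By symmetry, let $B$ have target $[k,l]$ and sources $[i,v_1],[u_2,v_2]$. Here $k,v_1,u_2\ne i$.

- If $i\notin\{l,v_2\}$, then $k\in U$, and the edges outside $E$ form the walk $k,u_2,v_2,l,v_1,i$. The average over $i$ is $O(\Delta^2d^3/n)=O(\Delta^2d/\gamma)=o(1)$.
- If $v_2=i$, then $k$ or $l$ lies in $U$, and the walk $k,u_2,i,v_1,l$ uses no edge of $E$. The average over $i$ is $O(\Delta^2d^2/n)=o(1)$.
- If $l=i$, discard the at most $2\Delta$ targets $i$ that share a used pair with a node of $U$. Then $iv_1\notin E$, and the choices of $v_1$ have total weight at most $\Delta p$. The walk $k,u_2,v_2$ has an end in $U$. The contribution is $O(\Delta^2dp)=o(1)$.

This proves (3).

*Step 4: concentration.* In the stated ranges, $\gamma=O(r)$ and $r=O(\Phi(r))$. Let $N$ be the number of isolated queries in a step. By Lemma 1(b) and (3), the conditional means of $N$ over the first $r$ steps of $\mathcal X$ sum to at least $(1-O(\eta)-o(1))\Phi(r)$.

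Edge-disjointness and Lemma 1(a) give $\mathbb E[N^2\mid\mathcal H]\le\lambda+\lambda^2$, where $\lambda=O(\Phi(r)/r)$. The associated martingale therefore has variance $O(\Phi(r)^2/r)$ after $r$ steps. Apply Kolmogorov's inequality on dyadic ranges of $r$. A deviation above $\delta\Phi(r)/2$ occurs in some range with probability $O(1/(\delta^2\gamma))=o(1)$. Finally, take $\eta$ small. □

Next we remove the constant factor in Lemma 3 when the race is close. Define the *clock* $T$ as the sum, over the draws so far, of the reciprocal of the number of waiting pairs.

**Lemma 5.** *Suppose $a=O(b)$ and $\gamma=O(b)$. Put $M=\tilde F(w)=\Theta(b^2)$ and fix $K$. W.h.p. the following holds at every time after the seeds are used. If $\tau\le Kw$, $T\le Kw/M$, and there are at most $M/\sqrt\gamma$ pure matches, then:*

*(a) at most $\tilde F(\tau)+o(M)$ matches are not seeds;*

*(b) all but $o(w)$ used pairs are fresh and wrong.*

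PROOF. We are in the dense regime, with $w=O(M)$ and $M=o(n)$. Lemma 3 gives $m=O(M)$, and then (2) gives $\bar xp=o(1)$.

Call a match *primary* if it is wrong and its nodes were clean and in no seed. Call every other non-seed match *secondary*. Primary matches are new, so they number at most $\tilde F(\tau)+o(M)$. They are node-disjoint from each other and from the seeds. Call a correct match *closed* if all its edges were known.

*Step 1: only $o(M)$ matches are neither primary nor closed.* This is already known for mixed and for pure matches. New matches with a non-clean node or a seed node have hazard $O((m+w)/n)\tilde F(\tau)=o(M)$.

The impure correct matches remain, and they have at most $2w$ possible targets. As in Lemma 3, ignore nodes with more than $L$ known edges. The sources with an unknown edge have total weight at most $\bar xp+\theta$. Given the edges of one such source, the other source has total weight $O(L^2)$. The hazard is $O(wL^2(\bar xp+\theta))=o(w)$ if $L$ grows slowly enough.

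Two more classes are small. Primary matches with the same sources as an earlier primary match have hazard at most $mn^2p^4=o(M)$. By Lemma 1(a), the expected number of wrong seeds and primary matches whose two nodes are adjacent in $G$ is $O(pM)=o(w)$.

*Step 2: closed matches.* Call a used pair *bad* if it is correct, secondary, a seed sharing a node with another seed, or a pair of nodes adjacent in $G$. Let $z$ count the bad pairs, and call their nodes *tainted*. By (S2), Step 1 and $a\Delta=o(w)$,
$$z\le o(w)+\#\{\text{used secondary matches}\}.\tag{4}$$
The other used pairs are node-disjoint. Hence at most $3z$ used pairs contain a tainted node.

Suppose the query of a match $[i,j]$ contains the edge $ij$. Then $i$ or $j$ lies in a source whose nodes are adjacent, and is tainted. So there are $O(z)$ such matches. Other closed matches reveal no edge. Therefore all but $o(M)+O(z)$ known edges were revealed by primary matches; call these *primary edges*.

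Now take a closed non-seed match $[i,j]$ all of whose edges are primary with untainted ends. Its sources $Q,Q'$ are not bad. Each untainted node lies in at most one seed or primary match, and on only one side of it. A primary edge with untainted ends joins a node of a primary match to the node on the same side of one of its sources, and that source is not bad.

It follows that $i$ is the left node of a seed or primary match $P$, and that one of $P,Q$ is a source of the other. Since $i$ was unmatched in $G_1$, $P$ is a seed. So $Q$ is a primary match with source $P$, and so is $Q'$. In the same way, $j$ is the right node of a seed $P'$ that is a source of both. As $[i,j]$ is not a seed, $P\ne P'$. Thus $Q$ and $Q'$ have the same two sources, and these determine $[i,j]$ up to two choices. By Step 1 there are $o(M)$ such matches.

Each edge lies in at most four successful queries. The number $S$ of secondary matches therefore satisfies
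$$S\le o(M)+O(z)+4\,\#\{\text{primary edges with a tainted end}\}.$$

*Step 3: tainted edges.* At most $8z$ known edges have a tainted head. To count those with a tainted tail, fix a set of $k$ step numbers up to $Kw$. Primary matches with a source used at one of these steps have hazard at most $kKw/\gamma^2=O(kM/w)$.

Apply Lemma 2 with $\delta=1$ and $h=4k\log(eKw/k)$. There are at most $(eKw/k)^k$ such sets, and $\sum_k(eKw/k)^{-k}=o(1)$. So the bound holds for all sets at once w.h.p. With $\psi(u)=u\log(e+1/u)$, we obtain
$$S\le O(M)\,\psi(z/w)+o(M).$$

*Step 4: closing the estimate.* The hazard of secondary draws is at most $\int S\,dT$. View $u=z/w$ as a step function of $T'=TM/w\le K$. By (4) and Lemma 2, there are $\varepsilon_n\to0$ and a constant $c$ such that
$$u(T')\le\varepsilon_n+c\int_0^{T'}\psi(u).$$
Bihari's inequality [1] turns this into $\int_{\varepsilon_n}^{u(T')}dv/\psi(v)\le cK$. The integral diverges at zero, so $u=o(1)$.

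Hence $z=o(w)$ and $S=o(M)$, which proves (a). Every used pair that is correct or not fresh contains a tainted node, which proves (b). □

### 4.4 The Race

Put $g_\alpha(\xi)=\alpha\xi^2/4-\xi+1$. For $\xi\ge1$ and $\beta\le(1-\epsilon_0)\alpha$, we have $g_\beta(\xi)\le(1-\epsilon_0)g_\alpha(\xi)$.

**Lemma 6.** *Fix $\epsilon_0\in(0,1)$ and let $\alpha\ge1+\epsilon_0$. Two counters $x_1,x_2$ start at $a_1,a_2\to\infty$, and each draw raises one of them by one. Suppose that, up to a stopping time, the conditional odds of raising $x_2$ rather than $x_1$ are at most*
$$(1-\epsilon_0)\frac{a_2\,g_\alpha(x_2/a_2)}{a_1\,g_\alpha(x_1/a_1)}.\tag{5}$$
*Then w.h.p. $x_2\le K_1a_2$ up to that time, where $K_1$ depends only on $\epsilon_0$.*

PROOF. Let $\phi=g_\alpha/\alpha$. Since $\xi-1\le\xi^2/4$, we have $c\xi^2\le\phi(\xi)\le\xi^2/4$ for $\xi\ge1$, with $c=c(\epsilon_0)>0$. Put
$$H_k=\sum_{a_k\le l<x_k}\frac1{a_k\phi(l/a_k)}=\int_1^{x_k/a_k}\frac{d\xi}{\phi(\xi)}+o(1).$$
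By (5), the stopped process $H_2-(1-\epsilon_0)H_1$ is a supermartingale. Its squared increments sum to $O(1/a_1+1/a_2)$, so w.h.p. it stays below $o(1)$. Therefore
$$\frac{a_2}{cx_2}\ge\int_{x_2/a_2}^\infty\frac{d\xi}{\phi}\ge\epsilon_0\int_1^\infty\frac{d\xi}{\phi}-o(1)\ge4\epsilon_0-o(1).\qquad\square$$

In the comparisons below, we also stop if a bound on the numbers of waiting pairs fails. The preceding lemmas show that this has probability $o(1)$.

### 4.5 Proof of Theorem 1

Fix $\kappa>0$. We show that w.h.p.
$$\bar x\text{ reaches }\kappa/p\text{ within }O(w+\gamma^{1/4}/p)\text{ steps}.\tag{6}$$
If $a\ge\kappa/p$, this happens while the seeds are being used. So assume $a<\kappa/p$. We consider times after the seeds are used at which $\bar x<\kappa/p$ and $\tau\le\tau_1$. At these times Lemma 3 gives $\Psi=o(n)$.

*Pure pairs do not run out.* By (S2), the number $a_1$ of pure seeds is $(1-o(1))a$. Fix $\delta$ small in terms of $\epsilon$. If the conditions of Lemma 4 hold, then $C\ge(1-\delta)F(x)$. If they fail, then $m=\Omega(n)$, directly or by (2), and so $C=\Omega(n)$.

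The number of waiting pure pairs is $P_1=C-(x-a_1)$. We have $x-a_1\le x^2/(4a_1)=F(x)a_c/a_1$, and also $x=o(n)$ and $F(x)=O(n)$. In both cases, therefore,
$$P_1=\Omega(C)\qquad\text{and}\qquad P_1=\Omega(F(x)).\tag{7}$$
In particular, the algorithm does not halt.

*Gaining a lead.* We claim that, for any fixed $\eta_0>0$, w.h.p. either (6) holds or we reach a state $(x_0,\tau_0)$ with
$$w\le\tau_0\le\eta_0\gamma x_0,\qquad \tau_0=O(w+a).\tag{8}$$
If $b=o(a)$, this holds as soon as the seeds are used. Passing to a subsequence, assume instead that $b=\Theta(a)$, so that Lemma 5 is available.

Take the counters $x$ and $y=\tau-x$. They start at $a_1$ and $a_2=(1+o(1))w$. Put
$$\alpha=(1-\delta)\frac{a_1}{a_c},\qquad\beta=(1+\delta)\frac{a_2}{\gamma a_c}.$$
The hypothesis on $a$ gives $\alpha\ge1+\epsilon_0$ and $\beta\le(1-\epsilon_0)\alpha$, for some $\epsilon_0=\epsilon_0(\epsilon)>0$.

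Run until $x\ge K_2a$ or $y>K_1a_2$, where $K_2$ is a large constant. During this time $F(x)=o(n)$, so $P_1\ge a_1g_\alpha(x/a_1)$. Pure draws have hazard $\Omega(F(a)T)$, and there are at most $K_2a$ of them. By Lemma 2, $T=O(\gamma/a)=O(w/M)$.

If there are at most $M/\sqrt\gamma$ pure matches, Lemma 5 bounds the number of other waiting pairs by
$$(1+\delta)\tilde F(y)-(y-a_2)=a_2g_\beta(y/a_2),$$
and (5) holds. Otherwise $C=\Omega(M/\sqrt\gamma)$, while by Lemma 3 the other waiting pairs number at most $\Psi+2w=O(M)+o(C)$. The odds are then $O(\sqrt\gamma)$, and (5) holds because its value is $\Omega(\gamma)$.

By Lemma 6, $x$ reaches $K_2a$ while $y\le K_1a_2$. For large $K_2$ this gives (8).

*Keeping the lead.* We claim that from then on, until $\bar x\ge\kappa/p$,
$$\tau\le4\tau_0+\gamma^{1/4}x.\tag{9}$$
W.h.p. $R'\le\gamma^{1/8}a$. Also $R\le a$, $\Lambda\le C+a+2w$, and $\gamma+a=O(F(x))$. While (9) holds, Lemma 3, (7) and (8) bound the odds of a wrong draw against a pure draw by
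$$O\Big(\frac{\tau^2}{\gamma x^2}+\gamma^{1/8}\Big)+o\Big(\frac{w\gamma}{x^2}\Big)\le\rho(x):=c_1\Big(\frac{\eta_0\tau_0x_0}{x^2}+\gamma^{1/8}\Big).$$
The constant $c_1$ does not depend on $\eta_0$, so we may choose $\eta_0=1/(8c_1)$.

The numbers of wrong draws made while $x=l$, for $l\ge x_0$, are dominated by independent geometric variables with means $\rho(l)$. On a dyadic block of values of $l$, these means vary by a factor of at most four. By Chebyshev's inequality, with probability $1-O(1/x_0)$ every block sum is at most twice its mean.

The wrong draws thus number at most $\tau_0/2+4c_1\gamma^{1/8}x$. There are at most $2w$ impure correct draws and at most $x$ pure draws. Together these give a strictly better bound than (9), so (9) never fails. This proves (6).

*Conclusion.* At the first step with $\bar x\ge\kappa/p$, we have $\tau\le\tau_1$ and $\Psi=o(n)$. By (2), $\Lambda\ge(\pi_\kappa-o(1))nt^2$. Since $\kappa$ is arbitrary and matches are permanent, $\Lambda=nt^2\pm o(n)$ at the stop and afterwards.

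Hence $R=o(n)$, and Lemma 3 gives $\Psi=o(n)$ at the stop. If $p\ll n^{-3/4}$, the whole run has at most $w+2n\ll\tau_*$ steps, so the same bound holds at the end. If $t=1$, then $\Psi\le n-\Lambda$. □

## 5. LIMITS OF THE ALGORITHM

Parts (a)–(c) below show that each of the three seed conditions in Theorem 1 is needed. Part (d) shows that the early stop is needed.

**THEOREM 2 (CONVERSE).** *Fix $\epsilon>0$ and let $n^{-1}\ll p\ll n^{-1/2}$. W.h.p. the final matching $\mathcal M^*$ of Algorithm 1 satisfies the following.*

*(a) If the seeds are pairwise node-disjoint and $(1+\epsilon)\gamma\max\{a,a_c\}\le w\ll\tau_*$, then $\Lambda=o(n)$ and $\Psi=nt\pm o(n)$.*

*(b) If (S1) holds, $a\ll1/p$ and $\tau_*\ll w\ll p^{-2}$, then $\Lambda=o(n)$ and $\Psi=nt\pm o(n)$.*

*(c) If $w=0$ and $a\le(1-\epsilon)a_c$, then $|\mathcal M^*|=O(a_c)$.*

*(d) If the seeds are as in Theorem 1, $t<1$ and $p\gg n^{-3/4}$, then $\Psi=nt(1-t)\pm o(n)$.*

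### 5.1 Two Further Lemmas

Let $z'$ count the used pairs that are not fresh.

**Lemma 7.** *Assume the hypotheses of Theorem 2(a) or 2(c), and fix $\kappa$. W.h.p., after the seeds are used and while $\tau\le\kappa\tau_*$, the number of correct non-seed matches is at most*
$$(1+o(1))F(\bar x)+O(z'/\gamma)+o(b+\gamma).$$

PROOF. Each node lies in at most three used pairs, so at most $4z'$ couples of used pairs share a node. Queries with a correct target and no known edge have the following hazards:

- two correct sources: at most $(1+o(1))F(\bar x)$;
- one correct and one wrong source: at most $n\bar x\tau p^3=o(\bar x)=o(F(\bar x)+\gamma)$;
- two node-disjoint wrong sources: at most $n\tau^2p^4=O(1)$;
- two wrong sources sharing a node: $O(z'np^2)=O(z'/\gamma)$.

Now suppose that a free non-seed target $[i,i]$ has a known edge. Then $i$ lies in a wrong seed, say $[i,i^*]$; the other side is symmetric. In particular $w>0$, so we are in case (a), which lies in the dense regime. Every known edge $iu$ comes from a match $[u,v]$ with source $[i,i^*]$.

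A source whose edges to $i$ are all known is either such a match or a seed. In the first case its right node is a common neighbour of $i$ and $i^*$. In the second case all its nodes are adjacent to $i$. Let $\nu_i$ count the nodes that are common neighbours of $i$ and $i^*$ in $G$, or right nodes of seeds all of whose nodes are adjacent to $i$. There are at most $2\nu_i$ fully known sources, and two non-conflicting ones require $\nu_i\ge2$.

With $\nu=2/\gamma+ap$, we have $\mathbb E\nu_i\le\nu$ and $\mathbb P[\nu_i\ge2]\le\nu^2+O(wp^3)=O(\nu^2)$. Since $w\nu^2=o(b+F(a))$, we may ignore the nodes with $\nu_i\ge2$.

For the remaining nodes, every query has an unknown edge. The sources with an unknown edge have total weight at most
$$\bar xp+\tau p^2+6dp=O(\theta'),\qquad\text{where }\theta'=\bar xp+1/\gamma .$$
Queries with node-disjoint sources thus have hazard $O(w\theta'^2+\theta'\sum_i\nu_i)$. Here $\nu=O(\theta')$ and $w\theta'^2=O((w/n)F(\bar x)+b/\gamma)$. By Markov's inequality for $\sum_i\nu_i$, this hazard is $o(F(\bar x)+b)$ w.h.p.

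Finally, each couple of sources sharing a node has known edges to $O(d)$ targets. These queries have hazard $O(z'dp)=O(z'/\gamma)$. □

**Lemma 8.** *For each $\zeta>0$ there is $\kappa_0$ with the following property. Let $I\subseteq V_1$ and $J\subseteq V_2$ be disjoint sets of at least $\zeta n$ nodes. Fix $k=\kappa\tau_*\le p^{-2}$ pairs that avoid $I\cup J$, where $\kappa\ge\kappa_0$ may depend on $n$. Suppose no node lies in more than $D=o(\kappa\sqrt\gamma)$ of them. Then, for large $n$, with probability at least $1-e^{-3n}$ some pair of $I\times J$ neighbours two of them that do not conflict.*

PROOF. The relevant edges are independent, each with probability $ps$. The expected number of queries that hold is $\mu=\Omega(\zeta^2\kappa^2n)$.

Fix a query. The queries sharing edges with it have the following total conditional probabilities, according to the numbers of edges shared on the two sides.

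| Shared edges | Total |
|---|---|
| $1+0$ | $O(Dknp^3)=O(D\kappa/\sqrt\gamma)$ |
| $2+0$ | $O(D^2/\gamma)$ |
| $1+1$ | $O(kp^2+D^2p^2)$ |
| $2+1$ | $O(Dp)$ |
| $2+2$ | $O(1)$ |

The sum is $O(1)+o(\kappa^2)$. Janson's inequality [8, Theorem 2.18] bounds the probability that no query holds by $\exp(-\mu^2/\bar\mu)$. Here $\bar\mu$ is the sum of $\mathbb P[E\cap E']$ over ordered couples of queries sharing an edge, including $E=E'$. The exponent exceeds $3n$ when $\kappa_0$ is large. □

### 5.2 Proof of Theorem 2

**(a)** The hypotheses give $\gamma=O(b)$ and $b\ll\sqrt n$, so $\tau_*=o(n)$.

*Gaining a lead.* Let the first counter $y$ be the number of used wrong pairs, starting at $a_1=w$. Let the second be $\hat x=\bar x-a+a_2\ge\bar x$, starting at $a_2=\lceil b/(1+\epsilon)\rceil$. For small $\delta$, the parameters $\alpha=(1-\delta)b/a_c$ and $\beta=(1+\delta)a_2/a_c$ satisfy $\alpha\ge1+\epsilon_0$ and $\beta\le(1-\epsilon_0)\alpha$, for some $\epsilon_0>0$.

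Run until $y\ge K_2w$, $\hat x>K_1a_2$ or $T>Kw/M$, where $K$ is large in terms of $K_2$. During this time Lemma 7 gives $\Lambda=O(M/\gamma)$. So Lemma 5 applies, and all but $o(w)$ used pairs are fresh and wrong. Also $m=O(M)=o(n)$ and $\bar xp=o(1)$.

By Lemma 4(b), at least $a_1g_\alpha(y/a_1)=\Omega(M)$ wrong pairs are waiting. Hence the clock limit is not reached. By Lemma 7, at most $a_2g_\beta(\hat x/a_2)$ correct pairs are waiting. Lemma 6 now shows that $y$ reaches $K_2w$ while $\bar x\le K_1a_2$.

*Keeping the lead.* Fix a large $\kappa$, and then take $K_2$ large in terms of $\kappa$. We claim that, until step $\kappa\tau_*$,
$$\bar x\le\frac{\tau}{\gamma\sqrt{K_2}}\quad\text{and at least }\tau/2\text{ used pairs are fresh and wrong}.\tag{10}$$
The constants in the rest of this argument do not depend on $K_2$.

Since $\tau\ge K_2w$, we have $\tau=O(\tilde F(\tau)/K_2)$. Under (10), Lemma 7 gives
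$$\Lambda=O\big(\tilde F(\tau)/(\gamma K_2)\big)=o(n).$$
There are $\Omega(\tilde F(\tau))$ wrong non-seed matches. This follows from Lemma 4(b), applied at step $\min\{\tau,\lfloor\tau_*\rfloor\}$, unless $m>\eta n$, in which case it is immediate. So $\Omega(\tilde F(\tau))$ pairs are waiting.

A draw is therefore correct with probability $O(1/(\gamma K_2))$. At most $4\tau$ waiting pairs contain a touched node, so a draw is not fresh with probability $O(1/K_2)$. Lemma 2 gives $\bar x=O(\tau/(\gamma K_2))$ and $z'=O(\tau/K_2)$. For large $K_2$ these bounds are strictly better than (10), so (10) never fails.

*Saturation.* Every query edge has a touched end. Thus, when a fresh wrong pair $[u,v]$ is chosen, the edges from $u$ and $v$ to the other untouched nodes are independent of the history and of all edges at previously touched nodes.

Record the $G_1$-edges of $u$ and the $G_2$-edges of $v$, substituting independent coins at touched nodes. The resulting rows are independent. They agree with the true edges on all nodes that are still untouched at step $\kappa\tau_*$, and only $o(n)$ nodes are touched by then.

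Given $\zeta>0$, take $\kappa>2\kappa_0$. Apply Lemma 8 with $D=1$ to the rows of the first $\lfloor\kappa\tau_*/2\rfloor$ such pairs, and take a union bound over the at most $4^n$ choices of $I,J$. At step $\kappa\tau_*$ there cannot be disjoint sets of $\zeta n$ unmatched, untouched nodes on the two sides. So $m\ge nt-3\zeta n$, while $\Lambda=o(n)$. Since $\zeta$ is arbitrary, (a) follows.

**(b)** Fix disjoint sets $I_0\subseteq V_1$ and $J_0\subseteq V_2$ of size $\zeta n$. In each, at least half of the nodes lie in at most $4w/(\zeta n)$ wrong seeds. Choose $\zeta n/20$ such nodes from each, forming $I$ and $J$. At least $w/2$ wrong seeds avoid $I\cup J$.

By (S1), Lemma 8 applies to these seeds with $\kappa=\Theta(w/\tau_*)\to\infty$, because $w/n=O(\kappa\sqrt\gamma/d)$. A union bound over $I_0,J_0$ shows that $m=nt\pm o(n)$ once the seeds are used. At that time the expected number of correct pairs with any mark is at most $n(ap+wp^2)=o(n)$. This proves (b).

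**(c)** Consider times with $\bar x\le2a_c$ and $\tau\le\gamma^{3/2}$, noting that $\gamma^{3/2}\ll\tau_*$. By Lemma 7, the correct pairs of $\mathcal A_0\cup\mathcal M$ number at most
$$a+(1+o(1))F(2a_c)\le(2-\epsilon/2)a_c .$$
By Lemma 3, $\Psi=O(\gamma)$. So neither limit is ever reached, and the algorithm halts with $O(a_c)$ matches.

**(d)** By Theorem 1, at least $nt^2/2\gg\tau_*$ correct pairs are eventually used. Apply Lemma 8 with $D=1$ to every such set of correct pairs, and to all $I\subseteq V_1\setminus V_0$ and $J\subseteq V_2\setminus V_0$ of size at least $\zeta n$. There are at most $8^n$ choices.

Hence, on one side, all but $\zeta n$ of the nodes without a counterpart are matched. These matches are wrong, so $\Psi\ge nt(1-t)-o(n)$. The upper bound follows from $\Psi\le|V_1|-\Lambda$. □

## 6. CONCLUSION

For $n^{-1}\ll p\ll n^{-1/2}$, two-mark percolation matching with spread seeds is governed by three quantities. The correct seeds must exceed the bootstrap threshold $a_c$. They must outweigh the wrong seeds at the rate of one to $1/(np^2)$. The wrong seeds must also stay below $n^{-1/2}p^{-2}$, the scale at which they can fill the matching on their own. These conditions suffice, and none can be relaxed in general. We have not treated thresholds above two, or seeds that depend on the edges, such as those generated by ExpandOnce and ExpandWhenStuck [10].
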